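# Low-Rank Plus Sparse Matrices with Gaussian Moments, and the Limits of Robust Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust multi-task linear regression, the $d\times T$ matrix of task parameters is the sum of a low-rank matrix and a sparse matrix. The standard guarantees assume incoherence or bounded spikiness, so that the two summands can be told apart. A learner only needs their sum, and we ask whether these assumptions can then be dropped. Statistically they can. For low-degree polynomial estimators, we prove that the structure can become worthless.

For every $\varepsilon>0$ we find $c>0$ and, for $T\le d^{1+c}$, a random matrix with two properties. It is always a matrix of rank at most $d^{1-c}$ plus a matrix with at most $d^\varepsilon$ non-zero entries in each row and column. Its moments up to order $d^{0.31}$ are exactly those of a matrix of independent Gaussians. With this prior on the tasks, no estimator of degree $d^{0.3}$ improves on ridge regression applied to each task separately, while exhaustive search has vanishing relative error with $o(d)$ samples per task. We also show that the nuclear norm plus $L_1$ estimator fails on this model for every choice of regularization parameters. No result relies on a hardness conjecture.

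## 1. Introduction

Multi-Task Learning is useful when no task has enough data to be learned alone. A common hypothesis is that the tasks share a low-dimensional representation and that each of them fine-tunes a few coordinates. The parameter matrix is then low-rank plus sparse.

Rossi (2023) studies a convex estimator for this model and observes that his error bound adds up the optimal rates of the low-rank problem and of the sparse problem. The bound assumes restricted strong convexity and a limit on the entries of the low-rank part. The second assumption is introduced because the decomposition is not identifiable.

Identifiability, however, plays no role in prediction, since two decompositions with the same sum give the same predictors. This leads to a basic question about the model:

*Is the low-rank plus sparse structure by itself enough for tasks to help each other efficiently?*

We give a negative answer for low-degree polynomial estimators, a standard model of efficient estimation, and for the convex estimator itself. The reason is that a large low-rank matrix and a large sparse matrix can cancel and leave a remainder that has the moments of pure noise.

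### 1.1 Notations

We write $A_t$ for the $t$-th column of $A$. The Frobenius, nuclear, entrywise $L_1$ and operator norms are $\|A\|_F$, $\|A\|_*$, $\|A\|_1$ and $\|A\|_{\rm op}$. The conjugate transpose is $A^\dagger$. The letter $C$ denotes universal constants, and $h$ is the binary entropy in bits. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

For $N=2^m$, the Hadamard matrix $H\in O(N)$ is indexed by subsets $x,y\subseteq[m]$, with
$$H_{xy}=N^{-1/2}(-1)^{|x\cap y|}.$$

### 1.2 Model

There are $T$ tasks in dimension $d$, with $n$ samples each. We observe the designs $X^{(t)}\in\mathbb R^{n\times d}$ and the labels
$$Y=\mathcal X(B^*)+W,\qquad \mathcal X(B)_t=X^{(t)}B_t. \tag{1.1}$$
The entries of $W$ are independent $\mathcal N(0,\nu^2)$ variables. The designs, $B^*$ and $W$ are independent.

Let $\mathcal M(r,k)$ be the set of matrices $\Theta+\Gamma$ such that $\operatorname{rank}\Theta\le r$ and $\Gamma$ has at most $k$ non-zero entries in every row and every column. We assume $B^*\in\mathcal M(r,k)$. This is a special case of the entrywise sparse model of Rossi (2023), with total sparsity $s=kT$, so our lower bounds apply to that model.

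The loss is $\|\hat B-B^*\|_F^2$. We do not require $\hat B$ to have any structure.

### 1.3 Related work

Low-rank plus sparse decompositions can be recovered efficiently under incoherence [Candès et al. (2011)], [Chandrasekaran et al. (2011)]. Agarwal et al. (2012) assume only that $\max_{i,t}|\Theta^*_{it}|\le\alpha/\sqrt{dT}$. They pay an additive error $\alpha^2s/(dT)$, and they prove it necessary for estimating the two summands. Rossi (2023) adapts their upper bound to task-dependent designs. Boursier et al. (2022) treat the low-rank case with few samples per task. Pal et al. (2022) add the sparse part, assuming incoherence and a good initialization.

On the negative side, Chen (2015) derives hardness of separating the summands from the planted clique problem. Tanner et al. (2019) show that the set of low-rank plus sparse matrices is not closed. Oymak et al. (2015) prove lower bounds for convex recovery of matrices that are both sparse and low-rank. These results do not prevent an efficient estimator from approximating the sum. We study that problem in the low-degree framework of Schramm and Wein (2022).

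In complexity theory, low-rank plus sparse matrices are called non-rigid [Valiant (1977)]. Alman and Williams (2017) discovered that $H$ is non-rigid, and their theorem is the starting point of our construction. Closure of non-rigidity under products was exploited by Dvir and Liu (2020) and Alman (2021).

Products of Hadamard, sign and permutation matrices are classical substitutes for random rotations [Ailon and Chazelle (2009)], [Le et al. (2013)]. Related products produce asymptotic freeness [Anderson and Farrell (2014)] and fool certain quantum tests with few queries [Brakerski and Magrafta (2024)], [Metger et al. (2024)]. We need to fool polynomials that read the whole matrix, with no bound on their coefficients. Over finite fields, low-rank plus sparse matrices are pseudorandom if learning parities with noise is hard; see Vaikuntanathan and Zamir (2025). Over the reals, the corresponding matrices with independent summands are exposed by their fourth moments.

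### 1.4 Contribution

Our main result, Theorem 2.5, constructs low-rank plus sparse real matrices with exactly Gaussian moments up to a polynomially large order. Its proof has two new ingredients. The first is a mixing estimate for a constant number of Hadamard and signed permutation layers, which improves exponentially with the degree. The second turns approximate moments into exact ones without enlarging the support of the distribution.

Corollary 2.8 computes the optimal low-degree risk exactly under the resulting prior. It equals the single-task risk for every design, sample size and noise level. Proposition 2.4 shows that the obstruction is not statistical. Proposition 3.1 treats the convex estimator.

## 2. Bounds on the estimation error

### 2.1 Definition of the problem

**Definition 2.1.** *An estimator has degree at most $D$ if each of its entries is a polynomial of degree at most $D$ in the entries of $Y$. The coefficients may be arbitrary measurable functions of the designs and of independent auxiliary randomness.*

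The *risk* under a prior on $B^*$ is $\mathbb E\|\hat B-B^*\|_F^2$. The estimator may depend on the prior.

Our benchmark is ridge regression on each task separately,
$$\hat B_t=\big(X^{(t)\top}X^{(t)}+d\nu^2I\big)^{-1}X^{(t)\top}Y_t. \tag{2.1}$$
It has degree one. If $B^*$ has independent $\mathcal N(0,1/d)$ entries, the tasks are unrelated and (2.1) is the posterior mean. Its risk is then the expected trace of the posterior covariance,
$$R_{\rm single}=\sum_{t=1}^T\mathbb E\operatorname{tr}\big(dI+\nu^{-2}X^{(t)\top}X^{(t)}\big)^{-1}\ \ge\ \Big(1-\frac nd\Big)T. \tag{2.2}$$
The inequality holds because $X^{(t)}$ has rank at most $n$. For $\nu=0$, both formulas are understood as limits. The zero estimator has risk $T$.

### 2.2 Low-rank plus sparse matrices

We first recall two known facts, with proofs.

**Proposition 2.1.** *If $A\in\mathcal M(r,k)$ and $A'\in\mathcal M(r',k')$, then $AA'\in\mathcal M(r+r',kk')$.*

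*Proof.* Write $A=\Theta+\Gamma$ and $A'=\Theta'+\Gamma'$. Then $AA'=(\Theta A'+\Gamma\Theta')+\Gamma\Gamma'$. □

**Proposition 2.2** (after Alman and Williams (2017) and Alman (2021))**.** *For $0<u\le1/8$,*
$$H\in\mathcal M\big(3N^{1-2u^2},\,N^{h(4u)}\big).$$

*Proof.* The binomial theorem gives
$$(-1)^{|x\cap y|}=\sum_{A\subseteq[m]}(-2)^{|A|}\,\mathbf 1[A\subseteq x]\,\mathbf 1[A\subseteq y],$$
and each term is a matrix of rank one. By Hoeffding's inequality, at most $Ne^{-2u^2m}\le N^{1-2u^2}$ subsets have size at most $(\frac12-u)m$. The same bound holds for subsets of size at least $(\frac12+u)m$.

Put the terms with $|A|\le(\frac12-u)m$ in the low-rank part. From the remainder, also move there the rows with $|x|\ge(\frac12+u)m$, and then the columns with $|y|\ge(\frac12+u)m$. The total rank is at most $3N^{1-2u^2}$.

A remaining non-zero entry has $|x\cap y|>(\frac12-u)m$ and $|x|,|y|<(\frac12+u)m$. Hence $|x\triangle y|<4um$. A Hamming ball of radius $4um\le m/2$ has at most $2^{h(4u)m}$ points. □

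The next proposition shows that neither structure can imitate a Gaussian matrix alone. It is a moment version of the spectral rigidity bound of Kashin and Razborov (1998). A similar row-removal argument appears in Musco et al. (2021).

**Proposition 2.3.** *Let $r,k\ge1$. Every $d\times d$ matrix $B\in\mathcal M(r,k)$ satisfies*
$$\|B\|_F^4\le 32\,r\operatorname{tr}\big[(BB^\top)^2\big]+384\,rkd\sum_{i,t}B_{it}^4. \tag{2.3}$$
*If a random matrix in $\mathcal M(r,k)$ has standard Gaussian moments of order four, then $rk\ge d/1248$.*

*Proof.* Write $B=\Theta+\Gamma$. Let $\tau_t$ be the diagonal entries of the orthogonal projector onto the row space of $\Theta$. Then $\sum_t\tau_t\le r$, and every row $\theta$ of $\Theta$ satisfies $\theta_t^2\le\tau_t\|\theta\|_2^2$.

Call row $i$ bad if $\sum_{t:\Gamma_{it}\ne0}\tau_t>1/2$. These sums add up to at most $rk$, so at most $2rk$ rows are bad. Let $L$ be $\Theta$ with its bad rows set to zero. Let $A$ be the set of entries lying in a bad row or in the support of $\Gamma$, so that $|A|\le3rkd$.

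Outside $A$ we have $L=B$, and $A$ carries at most half of $\|L\|_F^2$. Therefore $\|L\|_F\le\sqrt2\|B\|_F$ and $\|B-L\|_F\le2\|B\|_F$. Since $L$ has rank at most $r$ and $B-L$ is supported on $A$, the Cauchy–Schwarz inequality gives
$$\|B\|_F^2=\langle B,L\rangle+\langle B,B-L\rangle\le\|L\|_F\big(r\operatorname{tr}[(BB^\top)^2]\big)^{1/4}+\|B-L\|_F\Big(|A|\sum B_{it}^4\Big)^{1/4}.$$
Now (2.3) follows from $(x+y)^4\le8(x^4+y^4)$.

Under the moment assumption, $\mathbb E\|B\|_F^4\ge d^4$, $\mathbb E\operatorname{tr}[(BB^\top)^2]\le3d^3$ and $\mathbb E\sum B_{it}^4=3d^2$. Taking expectations in (2.3) gives $d^4\le1248\,rkd^3$. □

### 2.3 The statistical rate

With unlimited computation, the sum can be estimated with no condition on the summands.

**Proposition 2.4.** *Suppose that the designs are independent standard Gaussian matrices, and let $r,k\ge1$. There is an estimator, with columns of norm at most $2$, such that*
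$$\mathbb E\|\hat B-B^*\|_F^2\le C(1+\nu^2)\,\frac{r(d+T)+kT}{n}\,\log(2ndT)$$
*for every $B^*\in\mathcal M(r,k)$ with columns of norm at most $2$.*

*Proof.* See Appendix A.2. □

### 2.4 Main result

**Theorem 2.5.** *Let $\varepsilon>0$ and $0<a<1/3$. There are $c\in(0,1/2)$ and $d_0$ such that the following holds for $d\ge d_0$ and $T\le d^{1+c}$. There is a random $d\times T$ matrix $\tilde G$ such that:*

1. *$\tilde G$ always belongs to $\mathcal M(d^{1-c},d^\varepsilon)$.*
2. *For a standard Gaussian $d\times T$ matrix $G$ and every polynomial $f$ of degree at most $d^a$,*
$$\mathbb Ef(\tilde G)=\mathbb Ef(G).$$

**Remark.** For $T=d$, Proposition 2.3 forces $c\le\varepsilon$. Hence the polynomial saving in rank cannot be obtained with sparsity $d^{o(1)}$.

The theorem also concerns matrix rigidity. When $rk\ll d$, (2.3) is a polynomial inequality that holds on $\mathcal M(r,k)$ and that Gaussian matrices violate on average. No such inequality of degree $d^a$ exists for rank $d^{1-c}$ and sparsity $d^\varepsilon$. In particular none exists for rank $d/\log\log d$, the regime needed for Valiant's circuit lower bounds.

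*Proof.* We view a tensor $v\in V_p=(\mathbb C^N)^{\otimes p}$ as a function on $[N]^p$. A matrix $Q\in O(N)$ acts on $V_p$ by $Q^{\otimes p}$. Call $v$ *traceless* if, for any two positions and any values of the other indices,
$$\sum_{i=1}^Nv(\dots,i,\dots,i,\dots)=0.$$
The traceless tensors form a subspace $\mathcal H_p$ preserved by $O(N)$. Call $v$ *invariant* if it is fixed by all signed permutation matrices. We use two lemmas, both proved in Appendix A.1.

**Lemma 2.6.** *Let $0<b<1/3$ and $\zeta=1-3b$. If $N=2^m$ is large enough in terms of $b$, then for $1\le p\le N^b$ and all invariant $v,w\in\mathcal H_p$,*
$$|\langle v,H^{\otimes p}w\rangle|\le N^{-\zeta^2p/20}\,\|v\|_2\|w\|_2.$$

**Lemma 2.7.** *Let $N\ge2$, and let $Z$ be a random element of $O(N)$ taking finitely many values. Suppose that*
$$\big\|\mathbb E[Z^{\otimes p}]\,v\big\|_2\le N^{-4p}\|v\|_2\qquad\text{for all }v\in\mathcal H_p,\quad 1\le p\le2D. \tag{2.4}$$
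*Let $O$ be Haar distributed on $O(N)$. Then there is a function $\omega$ with $|\omega-1|\le2N^{-2}$ such that*
$$\mathbb E[\omega(Z)f(Z)]=\mathbb Ef(O)$$
*for every polynomial $f$ of degree at most $D$.*

*Parameters.* Fix $b\in(a,1/3)$, and put $\zeta=1-3b$ and $q=\lceil80/\zeta^2\rceil$. Choose $u\in(0,1/8]$ with $2q\,h(4u)\le\varepsilon/2$, and set $c=u^2/2$. Let $N$ be the least power of two with $N\ge\max(d,T)$, so that $d\le N\le2d^{1+c}$. Let $D=\lfloor d^a\rfloor$. For large $d$ we have $2D\le N^b$.

*An orthogonal matrix with Haar moments.* Let $\Pi_0,\dots,\Pi_q$ be independent uniform signed permutation matrices, and define
$$Z=\Pi_0H\Pi_1H\cdots H\Pi_q. \tag{2.5}$$
The operator $P=\mathbb E[\Pi_0^{\otimes p}]$ is the orthogonal projector onto the invariant tensors. By independence,
$$\mathbb E[Z^{\otimes p}]=(PH^{\otimes p}P)^q.$$
Both $P$ and $H^{\otimes p}$ preserve $\mathcal H_p$. By Lemma 2.6, for $1\le p\le 2D$ the norm of this operator on $\mathcal H_p$ is at most $N^{-q\zeta^2p/20}\le N^{-4p}$. Thus Lemma 2.7 applies.

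The function $\omega$ is positive, and the case $f=1$ shows that $\mathbb E\,\omega(Z)=1$. Let $\tilde Z$ have density $\omega$ with respect to the law of $Z$. Then $\tilde Z$ is always a product of the form (2.5), and its moments up to order $D$ are those of the Haar measure.

*The Gaussian moments.* Let $\Sigma$ be the diagonal matrix of singular values of a standard Gaussian $N\times N$ matrix. If $O_1,O_2$ are Haar matrices, independent of each other and of $\Sigma$, then $O_1\Sigma O_2$ is standard Gaussian by rotation invariance.

Let $\tilde Z_1,\tilde Z_2$ be copies of $\tilde Z$, independent of each other and of the rest. If $\deg f\le D$, then $f(Q_1\Sigma Q_2)$ has degree at most $D$ in each of $Q_1$ and $Q_2$. Replacing one factor at a time,
$$\mathbb Ef(\tilde Z_1\Sigma\tilde Z_2)=\mathbb Ef(O_1\Sigma\tilde Z_2)=\mathbb Ef(O_1\Sigma O_2).$$
Define $\tilde G$ as the upper left $d\times T$ block of $\tilde Z_1\Sigma\tilde Z_2$. The second claim follows.

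*The structure.* The matrix $\tilde Z_1\Sigma\tilde Z_2$ is a product of $2q$ copies of $H$ and of matrices in $\mathcal M(0,1)$. By Propositions 2.1 and 2.2, it lies in $\mathcal M(6qN^{1-4c},N^{\varepsilon/2})$, and so does any submatrix. For large $d$,
$$6qN^{1-4c}\le12q\,d^{1-3c}\le d^{1-c}\qquad\text{and}\qquad N^{\varepsilon/2}\le d^\varepsilon.$$
This proves the first claim. □

**Remark.** The proof gives three further facts.

- If $d=T$ is a power of two, the singular values of $\tilde G$ have exactly the same law as those of $G$.
- If $T=O(d)$, the choice $u=(\log_2N)^{-1/3}$ gives rank $o(d)$ and sparsity $d^{o(1)}$.
- Omitting the weights $\omega$ changes the expectation of any non-negative function by a factor $1+O(d^{-2})$. The unweighted matrix $Z_1\Sigma Z_2$ can be sampled in polynomial time and applied to a vector in $O(N\log N)$ operations.

### 2.5 Application to Multi-Task Learning

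**Corollary 2.8.** *Let $0<\varepsilon\le1/2$. There is $c>0$ such that, for all large $d$ and all $T\le d^{1+c}$, some prior on $\mathcal M(d^{1-c},d^\varepsilon)$ with $\mathbb E\|B^*\|_F^2=T$ has the following properties.*

1. *For every $n$, every $\nu\ge0$ and every distribution of the designs,*
$$\min_{\deg\hat B\le d^{0.3}}\mathbb E\|\hat B-B^*\|_F^2=R_{\rm single}.$$
*The minimum is attained by the single-task estimator (2.1).*

2. *For independent standard Gaussian designs, some estimator satisfies*
$$\mathbb E\|\hat B-B^*\|_F^2\le C(1+\nu^2)\frac{d^{1-c}(d+T)}{n}\log(2ndT)+1.$$

*Proof.* Apply Theorem 2.5 with $a=0.31$, and set $B^*=\tilde G/\sqrt d$.

For the first claim, take an estimator of degree at most $d^{0.3}$. Condition on the designs, the noise and the auxiliary randomness. Then $Y$ is an affine function of $B^*$, so the loss is a polynomial in $B^*$ of degree at most $2d^{0.3}\le d^{0.31}$. Its conditional expectation does not change when $B^*$ is replaced by $G/\sqrt d$. By Tonelli's theorem, the estimator has the same risk under the two priors. Under the Gaussian prior, (2.1) is optimal among all estimators and has risk $R_{\rm single}$. Since (2.1) has degree one, the claim follows.

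For the second claim, use the estimator of Proposition 2.4, and note that $d^\varepsilon\le d^{1-c}$. It remains to control the event that $\max_t\|B_t^*\|_2>2$. Let $j=\lfloor d^{1/4}\rfloor$. On this event the loss is at most
$$4T\max_t\|B^*_t\|_2^2\le16T\sum_t\big(\|B_t^*\|_2^2/4\big)^j.$$
The Gaussian moments give $\mathbb E\|B_t^*\|_2^{2j}=\prod_{i=0}^{j-1}(1+2i/d)\le2^j$. The event therefore contributes at most $16T^22^{-j}\le1$ to the risk. □

**Remark.** Take $T=d$, $\nu\le1$ and $n=\lceil d^{1-c/2}\rceil$. The risk of exhaustive search, divided by $\mathbb E\|B^*\|_F^2$, is $O(d^{-c/2}\log d)$. For every estimator of degree $d^{0.3}$ this ratio is at least $1-o(1)$, which is asymptotically no better than returning zero. Such estimators need $n\ge d/2$ to halve the error.

The equality of the risks under the two priors uses only that the observations are affine in $B^*$. It therefore also covers matrix denoising, matrix completion and Meta-Learning. For example, knowing the other $T-1$ parameter vectors exactly does not help an estimator of degree $d^{0.3}$, in these vectors and the labels, to learn the last one.

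## 3. The convex relaxation

The estimator implemented by Rossi (2023) solves
$$\min_{\Theta,\Gamma}\ \tfrac12\|Y-\mathcal X(\Theta+\Gamma)\|_F^2+\lambda\|\Theta\|_*+\mu\|\Gamma\|_1. \tag{3.1}$$
It is not a polynomial in $Y$, so we treat it separately. The argument is in the spirit of Oymak et al. (2015). By Proposition 2.2, the matrix $H$ has the structure of Corollary 2.8 for large $d$. Its columns have norm one, so Proposition 2.4 applies to it.

**Proposition 3.1.** *Let $d=T$ be a power of two, $B^*=H$ and $n\le d$. Suppose that the designs are independent standard Gaussian matrices. For any $\nu\ge0$ and any $\lambda,\mu>0$, possibly depending on the data, every solution of (3.1) satisfies*
$$\mathbb E\|\hat\Theta+\hat\Gamma-B^*\|_F^2\ge\frac T4\Big(1-\sqrt{n/d}\Big)^2.$$

*Proof.* Put $\hat B=\hat\Theta+\hat\Gamma$ and $\kappa=\min(\lambda\sqrt d,\mu d)$. We have $\|H\|_{\rm op}=1$ and $|H_{xy}|=d^{-1/2}$, so
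$$\lambda\|\hat\Theta\|_*+\mu\|\hat\Gamma\|_1\ge\lambda|\langle H,\hat\Theta\rangle|+\mu\sqrt d\,|\langle H,\hat\Gamma\rangle|\ge\frac\kappa{\sqrt d}\langle H,\hat B\rangle.$$

Let $\mathcal P$ project the $t$-th column of a matrix onto the row space of $X^{(t)}$, and set $M=\mathcal P\hat B$. Then $\mathcal X(M)=\mathcal X(\hat B)$. Since $\|M\|_*\le\sqrt d\|M\|_F$ and $\|M\|_1\le d\|M\|_F$, one of the pairs $(M,0)$ and $(0,M)$ has penalty at most $\kappa\|M\|_F$. Optimality gives
$$\langle H,\hat B\rangle/\sqrt d\le\|\mathcal P\hat B\|_F.$$

With $e=\|\hat B-H\|_F$, this implies $\sqrt d-e\le\|\mathcal PH\|_F+e$. By rotation invariance, $\mathbb E\|\mathcal PH\|_F^2=n$. Hence $\mathbb Ee\ge(\sqrt d-\sqrt n)/2$, and Jensen's inequality completes the proof. □

## 4. Discussion

We have exhibited tasks that satisfy the low-rank plus sparse hypothesis exactly, and that every low-degree estimator treats as if they were independent. Exhaustive search learns them from $o(d)$ samples each. In this sense incoherence and spikiness conditions have a computational role, which persists when nobody needs to identify the summands.

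The results have three limits.

First, they concern polynomial estimators and the program (3.1), and they do not prove hardness for all polynomial-time algorithms. Low-degree predictions are known to fail in some problems [Buhai et al. (2025)], [Jia and Vijayaraghavan (2026)].

Second, the exponent $c$ produced by the proof is very small, so the statements are asymptotic. It is open whether Gaussian moments can be matched with $rk=d^{1+o(1)}$ and $r,k\le d^{1-\Omega(1)}$, which would make Proposition 2.3 sharp.

Third, the construction needs $T\le d^{1+c}$. It says nothing about a much larger number of tasks.

## A. Appendix

### A.1 Proofs of the lemmas

*Proof of Lemma 2.6.* We show that an invariant traceless tensor is concentrated on tuples with few distinct indices. An uncertainty principle of the kind used by Donoho and Stark (1989) then finishes the proof. Assume $\|v\|_2=\|w\|_2=1$.

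A tuple $(i_1,\dots,i_p)$ determines a partition $\pi$ of $[p]$, in which two positions share a block when their indices are equal. By permutation invariance, $v$ takes a single value $v_\pi$ on the tuples with partition $\pi$. By sign invariance, $v_\pi=0$ unless all blocks have even size. Let
$$m_j=N(N-1)\cdots(N-j+1)\sum_{\pi\text{ with }j\text{ blocks}}|v_\pi|^2$$
be the squared norm of $v$ on the tuples with exactly $j$ distinct indices. Then $m_0=0$, $m_j\le1$, and $m_j=0$ for $j>p/2$.

*Step 1: decay of $m_j$.* Let $p/4<j\le p/2$, and let $\pi$ have $j$ blocks, all of even size. At least one block has size two, and we fix one such block. Give distinct values to the other $j-1$ blocks, and sum over the common value of the two remaining positions. Since $v$ is traceless,
$$(N-j+1)v_\pi+\sum_{\pi'}v_{\pi'}=0.$$
Here $\pi'$ runs over the $j-1$ partitions obtained by merging the chosen pair with another block. By the Cauchy–Schwarz inequality,
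$$|v_\pi|^2\le\frac{j-1}{(N-j+1)^2}\sum_{\pi'}|v_{\pi'}|^2.$$
A given $\pi'$ arises from at most $\binom p2$ partitions $\pi$, because $\pi$ is determined by $\pi'$ and the pair. Summing over $\pi$, and using $N-j+1\ge N/2$,
$$m_j\le\frac{(j-1)\binom p2}{N-j+1}\,m_{j-1}\le\frac{p^3}N\,m_{j-1}\le N^{-\zeta}m_{j-1}.$$
Iterating down to $\lfloor p/4\rfloor$ gives $m_j\le N^{-\zeta(j-p/4)}$ for $j>p/4$.

Let $J=(\frac14+\frac\zeta8)p$, and let $S$ be the set of tuples with at most $J$ distinct indices. Write $v=v'+v''$, where $v'$ is the restriction of $v$ to $S$. As soon as $N^{-\zeta}\le1/2$,
$$\|v''\|_2^2=\sum_{j>J}m_j\le2N^{-\zeta^2p/8}. \tag{A.1}$$
We decompose $w=w'+w''$ in the same way.

*Step 2: the size of $S$.* Put $j=\lfloor J\rfloor$. If $j=0$, then $S$ is empty. Otherwise,
$$|S|\le\binom Njj^p\le e^pN^jp^{p-j}\le e^pN^Jp^{p-J}\le e^pN^Jp^{3p/4}.$$
Since $p^3\le N^{1-\zeta}$, we obtain $|S|\le e^pN^{p/2-\zeta p/8}$.

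*Step 3: conclusion.* All entries of $H^{\otimes p}$ have modulus $N^{-p/2}$. Hence
$$|\langle v',H^{\otimes p}w'\rangle|\le N^{-p/2}\|v'\|_1\|w'\|_1\le N^{-p/2}|S|\le e^pN^{-\zeta p/8}.$$
As $H^{\otimes p}$ is unitary, (A.1) gives
$$|\langle v,H^{\otimes p}w\rangle|\le e^pN^{-\zeta p/8}+\|v''\|_2+\|w''\|_2\le(e^p+3)N^{-\zeta^2p/16}\le\big(6N^{-\zeta^2/16}\big)^p.$$
For large $N$ we have $6N^{-\zeta^2/16}\le N^{-\zeta^2/20}$. □

*Proof of Lemma 2.7.* We use complete reducibility and Schur orthogonality for unitary representations of the compact group $O(N)$.

*Step 1: approximate moments.* For an irreducible representation $\rho$ occurring in some $V_p$, let $|\rho|$ be the least such $p$, and let $d_\rho$ be its dimension. Only the trivial representation has $|\rho|=0$.

If $|\rho|=p\ge1$, then $\rho$ occurs in $\mathcal H_p$. Indeed, each contraction $V_p\to V_{p-2}$ commutes with the group action. It must vanish on every copy of $\rho$, since $V_{p-2}$ contains no such copy. For $p=1$ we simply have $\mathcal H_1=V_1$. Consequently, for $1\le p\le2D$,
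$$\sum_{|\rho|=p}d_\rho^2\le N^{2p}\qquad\text{and}\qquad\|\mathbb E\rho(Z)\|_{\rm op}\le N^{-4p}\ \text{ when }|\rho|=p.$$

For a complex polynomial $f$ and a finite-dimensional unitary representation $\sigma$, define
$$\hat f(\sigma)=\mathbb E[f(O)\sigma(O)^\dagger],\qquad M(f)=\sup_\sigma\|\hat f(\sigma)\|_{\rm op}.$$
By complete reducibility, the supremum can be restricted to irreducible $\sigma$.

Monomials of degree $p$ are entries of $Q^{\otimes p}$. Schur orthogonality therefore gives
$$f(Q)=\sum_{|\rho|\le\deg f}d_\rho\operatorname{tr}\big(\hat f(\rho)\rho(Q)\big),\qquad Q\in O(N),$$
and $\hat f$ vanishes at all other irreducible representations. The trivial representation contributes $\mathbb Ef(O)$. Thus, for $\deg f\le2D$,
$$|\mathbb Ef(Z)-\mathbb Ef(O)|\le M(f)\sum_{p\ge1}N^{2p}N^{-4p}=\eta M(f),\qquad\eta=\frac1{N^2-1}. \tag{A.2}$$

*Step 2: controlling $M(f)$ on the support of $Z$.* Suppose now that $\deg f\le D$. Choose $\rho$ with $|\rho|\le D$ and unit vectors $x,y$ such that $x^\dagger\hat f(\rho)y=M(f)$. Set $\phi(Q)=x^\dagger\rho(Q)^\dagger y$. On $O(N)$ this is a polynomial of degree at most $D$, with
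$$|\phi|\le1\qquad\text{and}\qquad\mathbb E[f(O)\phi(O)]=M(f).$$
For any unitary representation $\sigma$ and unit vectors $x',y'$,
$$x'^\dagger\,\widehat{f\phi}(\sigma)\,y'=(x\otimes x')^\dagger\,\hat f(\rho\otimes\sigma)\,(y\otimes y').$$
Hence $M(f\phi)\le M(f)$, which is the usual multiplier bound for matrix coefficients. Applying (A.2) to $f\phi$ gives
$$M(f)\le\mathbb E|f(Z)|+\eta M(f).$$
Substituting this in (A.2) for $f$, we obtain
$$|\mathbb Ef(O)-\mathbb Ef(Z)|\le\frac\eta{1-\eta}\,\mathbb E|f(Z)|\le\frac2{N^2}\,\mathbb E|f(Z)|. \tag{A.3}$$

*Step 3: exact moments.* Restrict the real polynomials of degree at most $D$ to the support of $Z$. They form a subspace of the $L^1$ space of the law of $Z$. By (A.3), the map $f\mapsto\mathbb Ef(O)-\mathbb Ef(Z)$ is a well-defined linear functional on this subspace, of norm at most $2N^{-2}$. By the Hahn–Banach theorem, it equals $f\mapsto\mathbb E[g(Z)f(Z)]$ for some $g$ with $|g|\le2N^{-2}$. Take $\omega=1+g$. □

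### A.2 Proof of Proposition 2.4

We may assume that $r$ and $k$ are integers, with $r\le\min(d,T)$ and $k\le d$. Let $\mathcal B$ be the set of matrices in $\mathcal M(r,k)$ with columns of norm at most $2$.

*A finite net.* The summands are unbounded, so we cannot discretize them. We use instead the following form of Warren's theorem [Warren (1968)], [Alon (1995)]: if $L\ge p$, then $L$ real polynomials of degree at most two in $p$ variables realize at most $(16eL/p)^p$ sign vectors in $\{-,0,+\}^L$.

Choose $k$ positions in each column to contain the support of $\Gamma$. There are at most $d^{kT}$ choices. For each choice, the entries of $B=UV^\top+\Gamma$ are quadratic polynomials in $p=r(d+T)+kT\le3dT$ variables.

Put $K=ndT$, and apply Warren's theorem to the $dT(4K+1)$ polynomials $B_{it}-l/K$, where $l$ is an integer with $|l|\le2K$. Two elements of $\mathcal B$ with the same sign vector differ by at most $1/K$ in every entry. Their squared distance is thus at most $1/n$. Keeping one element of $\mathcal B$ for each sign vector that it realizes, we obtain a net $\mathcal F\subseteq\mathcal B$ with
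$$\log|\mathcal F|\le Cp\log(2ndT).$$

*The estimator.* Add independent noise to the labels, so that the noise variance becomes $\sigma^2=4+\nu^2$. Let $\ell_F$ be the likelihood of $F$, and let $\hat B$ maximize it over $\mathcal F$. We follow the standard affinity argument of Barron and Cover (1991).

A Gaussian integral gives
$$A(F):=\mathbb E\sqrt{\ell_F/\ell_{B^*}}=\prod_{t=1}^T\Big(1+\frac{\|F_t-B_t^*\|_2^2}{4\sigma^2}\Big)^{-n/2}.$$
Let $B'\in\mathcal F$ satisfy $\|B'-B^*\|_F^2\le1/n$. Since $\ell_{\hat B}\ge\ell_{B'}$,
$$-\log A(\hat B)\le\log\sum_{F\in\mathcal F}\frac{\sqrt{\ell_F/\ell_{B^*}}}{A(F)}+\frac12\log\frac{\ell_{B^*}}{\ell_{B'}}.$$
By Jensen's inequality, the first term on the right has expectation at most $\log|\mathcal F|$. The second has expectation $n\|B'-B^*\|_F^2/(4\sigma^2)\le1$.

Finally, $\|\hat B_t-B_t^*\|_2^2\le16\le4\sigma^2$, and $\log(1+x)\ge x/2$ on $[0,1]$. Therefore
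$$\frac n{16\sigma^2}\,\mathbb E\|\hat B-B^*\|_F^2\le-\mathbb E\log A(\hat B)\le\log|\mathcal F|+1.\qquad\square$$
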